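# Reinforcement Without Signaling in General Lotto Games with Independent Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Visible fortifications can tell an adversary which targets matter. We solve the two-stage General Lotto game with pre-allocations when both players can reinforce and both have private information about the battlefield values. We assume that each player reinforces only its own territory, that the two players' signals are independent, that each value is monotone in one signal of each player, and that real-time budgets hold on average over a player's own signal. For any number of battlefields and any positive real-time budgets, we construct an exact equilibrium from two scalar equations. Its reinforcements are deterministic and ignore the private signals. Under the same assumptions on territories, independence and budgets, such reinforcements are ε-optimal for every bounded monotone objective and every ε > 0. When only one player is informed and reinforces, and its real-time budget is at least its opponent's, the known factor-two advantage of real-time resources becomes exactly 2/(1−G), where G is an average Gini coefficient of the values.

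## I. Introduction

A defender usually knows more than an attacker about what it is protecting. A network operator knows which servers hold sensitive data, while the intruder knows which of its exploits are likely to work. Hardening a server takes time and can be detected. An early investment therefore does two things: it strengthens a target, and it gives evidence that the target is worth attacking.

Paarporn, Chandan, Alizadeh and Marden [1] quantified the first effect in General Lotto games. In their model, one player publicly *pre-allocates* resources to battlefields, and then both players simultaneously deploy hidden *real-time* resources. They proved that pre-allocations should be proportional to battlefield values, and that real-time resources are at least twice as effective as pre-allocated ones. Both conclusions assume that the values are common knowledge. If the values are private, the proportional rule publishes them. The planner must then choose among honest reinforcement, partial concealment and bluffing, and the interaction becomes a signaling game.

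This paper solves that game. The battlefields are divided into two territories, and each player may reinforce its own. Each player has a private signal about every battlefield, and the value of a battlefield is monotone in its two signals. One player's signals may be correlated arbitrarily across battlefields, but they are independent of the opponent's. Real-time budgets hold in expectation over a player's own signals and randomization.

**Our Contributions:** The main result is an exact equilibrium for every instance of this game (Theorem III.1). Neither player uses its signal when reinforcing, so nothing is gained by bluffing, by reinforcing second, or by receiving the signal early. With a single territory, the payoff is given by an explicit maximization (Theorem III.2), which reduces to the formula of [1] when the values are known. The proportional rule can multiply the defender's loss by an unbounded factor (Example III.1).

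Our second set of results compares the two resource types on a single territory. We find the exact effectiveness ratio when only the defender is informed (Theorem IV.1), and an optimal investment in closed form when both players are informed (Theorem IV.2).

The last set of results examines the assumptions. Signal-independent reinforcement is ε-optimal for every bounded monotone objective and arbitrary independent types (Theorem V.1). For one informed defender whose budget holds in each state, we determine the value under every finite prior (Theorem V.2). When signals are also independent across battlefields, the equilibrium carries over to hard budgets with an explicit error (Proposition V.1).

**Related works:** Vu and Loiseau [2] introduced fixed pre-allocations into the General Lotto game [4], and [1] made them a strategic choice. Both assume complete information; see the recent survey [3]. Our model does not include the variant in [1] where both players reinforce the same single battlefield.

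Private information has been studied without pre-allocations. The work [5] solves a three-battlefield Lotto scenario with one informed player and raises the problem of general information structures. Private budgets are treated in [6], signals about budgets in [7], and privately valued battlefields in [8]. The closest precedent for our qualitative conclusion is Powell [9], who found pooling equilibria for a defender with private information about vulnerability. In that model the attacker selects a site, and there is no later allocation contest. Hendricks and McAfee [10] study feints under noisy observation.

Two of our tools are borrowed. Bid functions that integrate the value along a matching of types come from all-pay auctions [11]–[13]. Aggregating several constraints into one is surrogate duality [15]. The new step is to treat a reinforcement as a toll that the opponent pays whenever it attacks. A player who attacks all enemy battlefields with a common frequency can afford the tolls wherever they are placed, and so needs to draw no inference from them.

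## II. Problem formulation

Players $A$ and $B$ compete over battlefields $\mathcal B=\{1,\dots,n\}$, partitioned into territories $\mathcal B_A$ and $\mathcal B_B$. Throughout, $i$ denotes a player and $j$ its opponent. On $\mathcal B_i$ we call $i$ the *owner* and $j$ the *challenger*. Player $i$ has a real-time budget $R_i>0$ and a pre-allocation budget $P_i\ge0$, with $P_i=0$ if $\mathcal B_i$ is empty. We write $|\boldsymbol x|=\sum_b x_b$ and $a\wedge a'=\min\{a,a'\}$.

Player $A$ observes $\boldsymbol u=(u_1,\dots,u_n)$ and player $B$ observes $\boldsymbol v=(v_1,\dots,v_n)$. These two vectors are independent, and each coordinate is uniform on $[0,1)$. Battlefield $b$ is worth $w_b(u_b,v_b)\ge0$ to its winner, where $w_b$ is bounded, Borel, and nonincreasing in each argument. A signal is thus a *rank*, and small ranks indicate high value. We normalize $\sum_b\mathbb E[w_b]=1$ and extend $w_b$ by zero to the rest of $\mathbb R_+^2$.

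Uniform ranks are only a normalization: any real signal can be replaced by its quantile, with atoms split at random. In particular, if only $A$ is informed, the model covers every bounded random vector of values. In that case $w_b(u)$ is the decreasing quantile function of the $b$-th value.

– *Stage 1 (pre-allocation):* Knowing its signal, each player $i$ chooses $\boldsymbol p_i=(p_b)_{b\in\mathcal B_i}\ge0$ with $|\boldsymbol p_i|=P_i$, possibly at random. Both vectors become public.

– *Stage 2 (conflict):* The players simultaneously choose real-time allocations $\boldsymbol x_i\in\mathbb R_+^n$. The choice of $i$ may depend on its signal, its private randomization, and $\boldsymbol p_j$. A strategy is *admissible* if

$$\mathbb E\,|\boldsymbol x_i|\le R_i\quad\text{for every fixed }\boldsymbol p_j, \tag{1}$$

where the expectation is over the signal and randomization of player $i$. The owner $i$ wins battlefield $b$ if $p_b+x_{i,b}\ge x_{j,b}$. Otherwise the challenger wins it.

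The payoff $U_i$ is the expected total value won by $i$, so $U_A+U_B=1$. The two-stage game of [1] is the case $\mathcal B_B=\varnothing$ with constant values.

**Definition II.1.** An *equilibrium* is a pair of admissible strategies, each of which is a best response to the other. A strategy is *non-revealing* if its pre-allocation is one fixed vector, independent of the signal and of any randomization.

Because the game is constant-sum, all equilibria have the same payoffs $\pi_A^*,\pi_B^*$. In particular, these are the payoffs of any equilibrium that satisfies a sequential refinement.

## III. Equilibrium characterizations

### A. Main results

The equilibrium depends on a ratio $\rho>0$, a scale $s>0$, and cutoffs $k_A,k_B\in[0,\bar k]$, where $\bar k=1\wedge(1/\rho)$. Put $d_A=1$ and $d_B=\rho$. Define the *scaled ranks* $z_{A,b}=u_b$ and $z_{B,b}=v_b/\rho$, so that $z_{i,b}$ has density $d_i$ on $[0,1/d_i)$.

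Let $\omega_b(r,t)$ be the value of battlefield $b$ when the owner has scaled rank $r$ and the challenger has scaled rank $t$:

$$\omega_b(r,t)=\begin{cases}w_b(r,\rho t),&b\in\mathcal B_A,\\ w_b(t,\rho r),&b\in\mathcal B_B.\end{cases} \tag{2}$$

For $b\in\mathcal B_i$, define

$$h_b(z)=\int_z^\infty\omega_b(r,z)\,dr,\qquad \beta_b(z)=s\int_{z\wedge k_i}^{k_i}\omega_b(t,t)\,dt. \tag{3}$$

Both functions are nonincreasing. We write $h_b(z\pm)$ for one-sided limits, with $h_b(0-)=\infty$. Finally, set

$$I=\sum_{i}\sum_{b\in\mathcal B_i}\int_0^{k_i}t\,\omega_b(t,t)\,dt,\qquad\text{so that}\qquad\sum_b\int_0^\infty\beta_b(z)\,dz=sI. \tag{4}$$

Consider the following conditions on $(\rho,s,k_A,k_B)$ and a vector $\boldsymbol p^*$, for $i=A,B$:

$$s\,h_b(k_i+)\le p_b^*\le s\,h_b(k_i-)\quad(b\in\mathcal B_i),\qquad\sum_{b\in\mathcal B_i}p_b^*=P_i, \tag{5}$$

$$R_i=d_i\,(sI+k_jP_j). \tag{6}$$

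Condition (5) supplies the cutoffs as functions of $(\rho,s)$. Then (6) is a pair of scalar equations.

**Theorem III.1.** *Consider any instance of the game in Section II. The system (5)–(6) has a solution. For any solution, the following non-revealing strategies form an equilibrium.*

1. *In Stage 1, player $i$ places $p_b^*$ on each $b\in\mathcal B_i$.*
2. *In Stage 2, on each $b\in\mathcal B_i$, it deploys $\beta_b(z_{i,b})$.*
3. *On each $b\in\mathcal B_j$, having observed any reinforcement $p_b$, it deploys $p_b+\beta_b(z_{i,b})$ if $\beta_b(z_{i,b})>0$, and nothing otherwise.*

*The equilibrium payoffs are*

$$\pi_i^*=\sum_{b\in\mathcal B_i}\big(\mathbb E[w_b]-\gamma_b\big)+\sum_{b\in\mathcal B_j}\gamma_b,\qquad \gamma_b=\rho\int_0^{k(b)}\!\!\int_t^\infty\omega_b(r,t)\,dr\,dt, \tag{7}$$

*where $k(b)$ is the cutoff of the territory containing $b$.*

Thus the challenger collects the value of a battlefield when its scaled rank is below both the cutoff and the owner's scaled rank.

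If only $A$ is informed and $P_A>0$, then (5) is satisfied on $\mathcal B_A$ by

$$p_b^*\ \propto\ \mathbb E\big[w_b\,\mathbf 1\{u_b>k_A\}\big].$$

Reinforcements therefore follow the *lower tail* of the prior distribution of each value. They cover the low-value states, in which the owner sends no real-time resources.

With one territory the payoff has a simpler form. Let $W=\sum_bw_b$ and

$$\Pi(k,m)=\int_0^1\!\!\int_0^{m(1\wedge u/k)}W(u,v)\,dv\,du. \tag{8}$$

**Theorem III.2.** *If $\mathcal B_B=\varnothing$, then*

$$\pi_B^*=\max\Big\{\Pi(k,m):\ k,m\in(0,1],\ \ m\Big(P_A+\frac{R_A}{k}\Big)\le R_B\Big\}. \tag{9}$$

With known values, $W\equiv1$ and $\Pi=m(1-k/2)$. If the bound $m\le1$ is slack, the maximizer solves $P_Ak^2=2R_A(1-k)$, and $\pi_B^*=R_Bk^2/(2R_A)$. Otherwise $\pi_A^*=R_A/(2(R_B-P_A))$. These are the two formulas of [1, Theorem III.1] for $R_A>0$.

**Example III.1.** Let $\mathcal B_B=\varnothing$ and $P_A>0$. One uniformly random battlefield has value 1, the others have value 0, and only $A$ knows which is which. Then $W=n\mathbf 1\{u<1/n\}$, and $\Pi=m(1-nk/2)$ for $k\le1/n$. A feasible pair with $k>1/n$ can be replaced by the feasible pair $(1/n,\,m/(nk))$ without changing $\Pi$.

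Hence $\pi_B^*$ equals the complete-information payoff with $R_A$ replaced by $nR_A$, which is $O(1/n)$ for fixed budgets. Player $A$ achieves this by reinforcing all battlefields equally. The proportional rule instead reveals the target. It concedes the complete-information payoff with budget $R_A$, which does not decrease with $n$.

**Proof approach and outline:** We show directly that each proposed strategy guarantees its player the payoff (7).

**Part 1:** We bound the gain, net of expenditure, from any bid on a single battlefield.

**Part 2:** We sum these bounds. The deviator's own pre-allocation does not appear in the sum.

**Part 3:** We show that (5)–(6) has a solution.

### B. Proof of Theorems III.1 and III.2

**Part 1:** Fix $\rho,s>0$ and a battlefield with cutoff $k\in[0,\bar k]$. We drop the index $b$.

**Lemma III.1.** *a) For all $r,x\ge0$,*

$$s\int_0^\infty\omega(r,t)\mathbf 1\{x\ge\beta(t)\}\,dt-x\ \le\ s\int_{r\wedge k}^\infty\omega(r,t)\,dt-\beta(r).$$

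*b) If $s\,h(k+)\le p\le s\,h(k-)$, then for all $y,t\ge0$ with $t\ne k$,*

$$s\int_0^\infty\omega(r,t)\mathbf 1\{y>p+\beta(r)\}\,dr-y\ \le\ \mathbf 1\{t<k\}\Big(s\int_t^\infty\omega(r,t)\,dr-p-\beta(t)\Big).$$

*Proof.* The function $\beta$ is continuous and nonincreasing, and $\beta(k)=0$.

a) Let $z$ be the least point of $[0,k]$ with $\beta(z)\le x$. The left side is at most

$$s\int_z^\infty\omega(r,t)\,dt-\beta(z)=s\int_k^\infty\omega(r,t)\,dt+s\int_z^k\big[\omega(r,t)-\omega(t,t)\big]dt.$$

The bracket is nonpositive for $t\le r$ and nonnegative for $t\ge r$. The expression is therefore largest at $z=r\wedge k$, where it equals the right side.

b) For $z\in[0,k]$, put

$$\phi(z)=s\int_z^\infty\omega(r,t)\,dr-p-\beta(z)=\phi(k)+s\int_z^k\big[\omega(r,t)-\omega(r,r)\big]dr.$$

As in a), $\phi$ is largest at $t\wedge k$. If $y\le p$, the left side is at most zero. If $y>p$, it is at most $\phi(z)$, where $z$ is the least point with $\beta(z)\le y-p$. So the left side never exceeds $\max\{0,\phi(t\wedge k)\}$.

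Suppose $t<k$. For $t<z<k$ we have $\int_z^\infty\omega(r,t)\,dr\ge h(z)\ge p/s$. Letting $z\uparrow k$ gives $\phi(k)\ge0$, so the maximum is $\phi(t)$.

Suppose $t>k$. For $k<z<t$ we have $\int_z^\infty\omega(r,t)\,dr\le h(z)\le p/s$. Letting $z\downarrow k$ gives $\phi(k)\le0$, so the maximum is zero. ∎

**Part 2:** We now allow arbitrary deviations in both stages.

**Lemma III.2.** *Suppose (5)–(6) hold. The strategies in Theorem III.1 are admissible. If $j$ uses its strategy, then every admissible strategy of $i$ earns at most the quantity $\pi_i^*$ in (7).*

*Proof.* Under the proposed strategy, player $i$ pays $p_b$ on $b\in\mathcal B_j$ only if $z_{i,b}<k_j$. This event has probability $d_ik_j$. By (4) and (6), its expected expenditure against any $\boldsymbol p_j$ is at most $d_i(sI+k_jP_j)=R_i$.

Now let $j$ follow its strategy, and let $i$ use any admissible strategy. Condition on the signal and randomization of $i$. Since $\boldsymbol p_j$ is constant, this fixes $\boldsymbol p_i$ and $\boldsymbol x_i$. By independence, each $z_{j,b}$ still has density $d_j$ on $[0,1/d_j)$, and $\omega_b$ vanishes beyond that range. Let $U_{i,b}$ denote the unconditional expected value that $i$ wins on $b$.

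On $b\in\mathcal B_i$, player $i$ wins exactly when $x_{i,b}\ge\beta_b(z_{j,b})$, *whatever reinforcement it chose*. Apply Lemma III.1a with $r=z_{i,b}$ and take expectations. Since $d_id_j=\rho$, we obtain

$$\frac{s}{d_j}U_{i,b}-\mathbb E x_{i,b}\le\frac{s}{d_j}\big(\mathbb E[w_b]-\gamma_b\big)-d_i\int_0^\infty\beta_b. \tag{10}$$

On $b\in\mathcal B_j$, player $i$ wins exactly when $x_{i,b}>p_b^*+\beta_b(z_{j,b})$. Lemma III.1b with $t=z_{i,b}$ gives

$$\frac{s}{d_j}U_{i,b}-\mathbb E x_{i,b}\le\frac{s}{d_j}\gamma_b-d_i\Big(k_jp_b^*+\int_0^\infty\beta_b\Big). \tag{11}$$

Summing over $b$ and using (1), (4) and (6),

$$\frac{s}{d_j}(U_i-\pi_i^*)\le\mathbb E|\boldsymbol x_i|-d_i(sI+k_jP_j)\le0.\qquad∎$$

**Part 3:** It remains to find the parameters.

**Lemma III.3.** *The system (5)–(6) has a solution.*

The proof is in Appendix A.

*Proof of Theorem III.1.* The two quantities in (7) sum to one. By Lemma III.2, each player can hold its opponent to the corresponding quantity. The strategies therefore form an equilibrium with these payoffs, and Lemma III.3 gives existence. ∎

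*Proof of Theorem III.2.* Take a solution of (5)–(6), and put $k=k_A$ and $m=\rho k$. Since $sI=R_A>0$, we have $k>0$. Equation (6) gives $R_B=m(P_A+R_A/k)$, and (7) gives $\pi_B^*=\Pi(k,m)$.

Conversely, let $(k,m)$ be feasible in (9). Put $k_A=k$, $\rho=m/k$ and $s=R_A/I$. Here $I>0$ because $W$ is positive near the origin. The corresponding strategy of $B$ costs at most $\rho(R_A+kP_A)\le R_B$. Inequality (10) did not use (5). Summing it with $i=A$ shows that this strategy guarantees $B$ the payoff $\Pi(k,m)$. ∎

**Remark III.1.** Lemma III.2 lets the deviator know $\boldsymbol p_j^*$ in advance, and the equilibrium uses no signal before Stage 2. The payoffs are therefore unchanged if the players reinforce in sequence, in either order, or if either signal arrives only after Stage 1.

## IV. Interplay between resource types

In this section $\mathcal B_B=\varnothing$.

### A. The effectiveness ratio

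Suppose only $A$ is informed, so that $W=W(u)$. We first consider a defender with $P_A>0$ and no real-time resources. The choice $p_b=P_A\mathbb E[w_b]$ limits $B$ to $1\wedge(R_B/P_A)$. Player $B$ approaches this payoff by slightly outbidding every reinforcement, as often as its budget allows. So this is the value, and private information adds nothing to reinforcements alone.

**Definition IV.1** (following [1]). Let $P^{\rm eq}$ be the pre-allocation budget that, used alone, gives the same value as the real-time budget $R_A$ used alone. The *effectiveness ratio* is $E=P^{\rm eq}/R_A$.

Let $w_b'$ be an independent copy of the random value $w_b$, and put

$$G=\tfrac12\sum_b\mathbb E|w_b-w_b'|.$$

This is the average of the Gini coefficients of the values, weighted by their means.

**Theorem IV.1.** *If $\mathcal B_B=\varnothing$ and only $A$ is informed, then*

$$E=\left(\int_0^1W(u)\min\Big\{u,\frac{R_A}{R_B}\Big\}\,du\right)^{-1}.$$

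*This is at least the complete-information ratio. If $R_A\ge R_B$, then $E=2/(1-G)$.*

*Proof.* For $P_A=0$, the system (5)–(6) is solved by $\rho=R_B/R_A$, $k_A=\bar k$, $s=R_A/I$ and $\boldsymbol p^*=0$. Hence

$$\pi_B^*=\frac{R_B}{R_A}\int_0^1W(u)\min\Big\{u,\frac{R_A}{R_B}\Big\}\,du\in(0,1). \tag{12}$$

The formula follows from $P^{\rm eq}=R_B/\pi_B^*$. The function $W$ is nonincreasing with integral one, and the other factor is nondecreasing. By Chebyshev's integral inequality, the integral is largest when $W\equiv1$.

Finally, the larger of two independent ranks has density $2u$. Therefore

$$2\int_0^1uW(u)\,du=\sum_b\mathbb E[w_b\wedge w_b']=1-G. \tag{13}$$

This proves the last claim. ∎

In Example III.1 we have $G=1-1/n$, so $E=2n$ whenever $R_A\ge R_B$.

### B. Optimal investment in resources

Now allow both players to be informed. Before seeing its signal, $A$ publicly chooses $P_A\ge0$ and $R_A>0$ subject to $R_A+cP_A\le M$. Here $M>0$ is a monetary budget and $c>0$ is the unit price of reinforcement.

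**Theorem IV.2.** *Let $\mathcal B_B=\varnothing$, $\rho=R_B/M$, $\bar k=1\wedge(M/R_B)$ and $k=c\wedge\bar k$. The best payoff that $A$ can purchase is $1-\Pi(k,\rho k)$. If $c\ge\bar k$, it is attained by $(P_A,R_A)=(0,M)$. If $c<\bar k$, it is attained by*

$$P_A=\frac{MH}{I+cH},\qquad R_A=\frac{MI}{I+cH},$$

*where $H=\int_c^1W(u,\rho c)\,du$ and $I=\int_0^cuW(u,\rho u)\,du$.*

*Proof.* Since $k\le c$, every affordable investment satisfies $\rho k(P_A+R_A/k)\le\rho M=R_B$. Theorem III.2 then gives $\pi_B^*\ge\Pi(k,\rho k)$.

If $c\ge\bar k$, take $k_A=\bar k$, $\boldsymbol p^*=0$ and $s=M/I$, with $I$ as in (4). If $c<\bar k$, take $k_A=c$, $s=M/(I+cH)$ and $p_b^*=s\,h_b(c)$. In both cases (5)–(6) hold for the stated investment, so (7) gives equality. ∎

The price $1\wedge(M/R_B)$ above which reinforcement is unnecessary was found in [1] for known values. It remains valid for every information structure of Section II. Below that price, the defender confines its real-time resources on each battlefield to the most favorable fraction $c$ of its signals.

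## V. General objectives and stricter budgets

### A. Monotone objectives

Keep the territories, the stages and the budget rule (1). Let $A$ and $B$ observe independent types $\theta$ and $\tau$ from arbitrary probability spaces. If $B$ wins the set $S\subseteq\mathcal B$, it receives $g(\theta,\tau,S)$ from $A$. We assume only that $g$ is measurable, takes values in a bounded interval $[0,\bar g]$, and is nondecreasing in $S$. This includes majority, weakest-link and network objectives [14], with privately known weights or topology.

**Theorem V.1.** *This game has a value. For every $\varepsilon>0$, each player has a non-revealing strategy that guarantees the value to within $\varepsilon$.*

The proof compares the game with a one-shot *toll game*. A *plan* for player $i$ is a random vector $\boldsymbol X_i\in\mathbb R_+^n$ that depends on its type and has finite mean. The owner wins $b$ if its entry is at least the challenger's, and the payoff is again $g$. A plan is feasible if

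$$\mathbb E|\boldsymbol X_i|+P_j\Pr(X_{i,b}>0)\le R_i\qquad\text{for all }b\in\mathcal B_j. \tag{14}$$

If $\mathcal B_j$ is empty, the constraint is $\mathbb E|\boldsymbol X_i|\le R_i$. The next two lemmas are proved in Appendix B.

**Lemma V.1.** *The toll game has a value. The same holds if $\mathcal B_B=\varnothing$ and the budget of $A$ is imposed separately on each of finitely many types.*

**Lemma V.2.** *Let $U,C_1,\dots,C_N$ be real functions of a plan that are linear under randomization between plans. Suppose each $C_l$ vanishes at the zero plan, and let $R>0$. If $\max_lC_l\le R$ implies $U\le V$, then there is a probability vector $\eta$ such that $\sum_l\eta_lC_l\le R$ implies $U\le V$.*

*Proof of Theorem V.1.* Let $V$ be the value of the toll game to $B$, and let $\boldsymbol X_A$ be a feasible plan that holds $B$ to $V+\varepsilon$. Apply Lemma V.2 to the payoff of $B$ against this plan and to its constraints (14). Set $p_b=P_A\eta_b$ for $b\in\mathcal B_A$. Then $B$ earns at most $V+\varepsilon$ from every plan satisfying

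$$\mathbb E|\boldsymbol X_B|+\sum_{b\in\mathcal B_A}p_b\Pr(X_{B,b}>0)\le R_B. \tag{15}$$

If $\mathcal B_A$ is empty, this holds without the lemma.

In the two-stage game, let $A$ pre-allocate this fixed vector and deploy $X_{A,b}$ on its own territory. On $b\in\mathcal B_B$, let it deploy the observed reinforcement plus $X_{A,b}$ when $X_{A,b}>0$, and nothing otherwise. By (14), this strategy is admissible.

Given any admissible strategy of $B$, define $X_{B,b}=\max\{x_{B,b}-p_b,0\}$ on $\mathcal B_A$ and $X_{B,b}=x_{B,b}$ on $\mathcal B_B$. Because the pre-allocation of $A$ is constant, $(\tau,\boldsymbol X_B)$ is independent of $(\theta,\boldsymbol X_A)$. This plan satisfies (15), and it wins the same battlefields in the toll game as $B$ wins in the two-stage game. Hence $B$ earns at most $V+\varepsilon$. Exchanging the players gives a non-revealing strategy of $B$ that guarantees $V-\varepsilon$. ∎

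### B. A budget in every state

Rule (1) lets a player move real-time resources between realizations of its signal. For an informed defender, forbidding this amounts to distorting the prior.

Return to additive values, with $\mathcal B_B=\varnothing$ and $B$ uninformed. Player $A$ observes a state $\theta$ from a finite set, with prior $\mu_\theta>0$ and values $w_b(\theta)\ge0$. For a positive probability vector $\eta$, let $\pi_B^*(\eta)$ be the quantity (9) computed for the prior $\eta$ and the values $\mu_\theta w_b(\theta)/\eta_\theta$.

**Theorem V.2.** *In this setting, require $\mathbb E[\,|\boldsymbol x_A|\mid\theta\,]\le R_A$ for every $\theta$. Then the value to $B$ is $\sup_\eta\pi_B^*(\eta)$, and $A$ has non-revealing $\varepsilon$-optimal strategies for every $\varepsilon>0$. If $P_A=0$ and $R_A\ge R_B$, the value is given by the linear program*

$$\frac{R_B}{2R_A}\,\max_\eta\ \sum_b\sum_{\theta,\theta'}\min\big\{\eta_{\theta'}\mu_\theta w_b(\theta),\ \eta_\theta\mu_{\theta'}w_b(\theta')\big\},$$

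*where the maximum is over all probability vectors.*

*Proof.* Let $V$ be the value of the toll game with the statewise constraints. The proof of Theorem V.1 still applies, since $B$ has no pre-allocation to choose. So $V$ is the value of the two-stage game, and $A$ can approach it without revealing.

Replace the constraints of $A$ by the single constraint $\sum_\theta\eta_\theta\mathbb E[\,|\boldsymbol X_A|\mid\theta\,]\le R_A$. For positive $\eta$, the result is the toll game with prior $\eta$ and values $\mu_\theta w_b(\theta)/\eta_\theta$. Its value is $\pi_B^*(\eta)$ by Theorems V.1 and III.2. The replacement can only help $A$, so $\pi_B^*(\eta)\le V$.

Conversely, fix a feasible plan of $B$ that guarantees $V-\varepsilon$. Lemma V.2, applied to $A$, gives a vector $\eta$ for which this guarantee survives the replacement. Let $\eta'=(1-\delta)\eta+\delta\mu$, which is positive. A plan that is feasible for $\eta'$ becomes feasible for $\eta$ when it is replaced by zero with probability $\delta$. This changes the payoff by at most $\delta$. Thus $\pi_B^*(\eta')\ge V-\varepsilon-\delta$, and $\varepsilon,\delta>0$ are arbitrary.

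The last formula follows from (12), (13) and continuity in $\eta$. ∎

**Remark V.1.** A statewise budget for a privately informed *challenger* can make signaling valuable. Let $A$ own both of two battlefields, let $\theta,\tau$ be independent and uniform on $\{1,2\}$, and let $w_b=2\cdot\mathbf 1\{\theta=\tau=b\}$. Take $P_A=4$, give each type of $B$ the budget 1, and let $R_A\to0$. Against fixed reinforcements, $B$ can approach $\frac12\sum_b\min\{1,1/p_b\}\ge\frac12$. Placing all four units on battlefield $\theta$ holds $B$ to $\frac14$.

### C. Hard budgets

The effect in Remark V.1 disappears when there are many small battlefields with independent signals, even under the budgets of the Colonel Blotto game.

**Proposition V.1.** *In the model of Section II, suppose that each player's ranks are independent across battlefields and that $w_b\le\bar w$ for all $b$. Require $|\boldsymbol x_i|\le R_i$ with probability one. Then each player $i$ can guarantee $\pi_i^*-(2\sqrt n+1)\bar w$ using the pre-allocation of Theorem III.1.*

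The proof is in Appendix C. If $\bar w=O(1/n)$, the error is $O(n^{-1/2})$, uniformly in the budgets.

## VI. Conclusion

We solved the General Lotto game with pre-allocations under two-sided private information. The solution assumes separate territories, independence between the players' signals, monotone values, and budgets that hold in expectation. In equilibrium, reinforcements are computed from the prior alone, and all private information is used in the real-time stage. With one informed defender, this division of labor widens the known advantage of real-time resources. Correlated signals, and battlefields that both privately informed players can reinforce, remain open.

## Appendix

### A. Proof of Lemma III.3

*Choice of cutoffs.* Fix $(\rho,s)$ and let $H_i=\sum_{b\in\mathcal B_i}h_b$. Each $h_b$ vanishes on $[\bar k,\infty)$. If $P_i=0$, take $k_i=\bar k$ and $p_b^*=0$ on $\mathcal B_i$. If $P_i>0$, take

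$$k_i=\int_0^1\mathbf 1\{sH_i(z)>P_i\}\,dz.$$

Then $k_i\le\bar k$ and $sH_i(k_i+)\le P_i\le sH_i(k_i-)$. Hence the entries $p_b^*$ can be chosen to satisfy (5).

*Continuity.* Let $F$ be nonincreasing in both arguments, and let $\rho'=c\rho$. Then $F(z,\rho'z)$ lies between $F(z,\rho z)$ and $F(cz,\rho cz)$. The function $z\mapsto F(z,\rho z)$ is monotone. It follows that $F(z,\rho'z)\to F(z,\rho z)$ as $\rho'\to\rho$, for all but countably many $z$.

We apply this observation three times:

- to $\omega_b(z,z)$, with $F=w_b$;
- to $h_b(z)$ for $b\in\mathcal B_A$, with $F(a,a')=\int_a^\infty w_b(u,a')\,du$;
- to $\rho h_b(z)$ for $b\in\mathcal B_B$, with $F(a,a')=\int_{a'}^\infty w_b(a,v)\,dv$.

If $z<z'$ and $h_b(z')>0$, then $\omega_b(z',z')>0$, and so

$$h_b(z)\ge h_b(z')+(z'-z)\,\omega_b(z',z')>h_b(z').$$

Thus, when $P_i>0$, the equation $sH_i(z)=P_i$ holds for at most one $z$. Dominated convergence now shows that $k_A$, $k_B$ and $I$ are continuous in $(\rho,s)$.

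*Solving the budget equations.* System (6) is equivalent to $f_1=f_2=0$, where

$$f_1=\rho(R_A+k_AP_A-k_BP_B)-R_B,\qquad f_2=sI+k_BP_B-R_A.$$

Let $\rho_0=R_B/(2(R_A+P_A))$ and $\rho_1=(R_B+P_B)/R_A$. Since $k_A\le1$ and $\rho k_B\le1$, we have $f_1\le0$ at $\rho_0$ and $f_1\ge0$ at $\rho_1$, for every $s$.

For $\rho\in[\rho_0,\rho_1]$, both $I$ and $H_B$ are uniformly bounded. So for a sufficiently small $s_0>0$ we have $k_BP_B=0$ and $f_2<0$ at $s=s_0$.

Because the values are not almost surely zero, there are $\epsilon\in(0,1)$ and a battlefield $b$, say in $\mathcal B_i$, with $w_b\ge\epsilon$ on $[0,\epsilon]^2$. Put $\delta=\epsilon/(2\max\{1,\rho_1\})$. Then $\omega_b\ge\epsilon$ on $[0,2\delta]^2$, and $H_i(\delta)\ge\epsilon\delta$. For $s>P_i/(\epsilon\delta)$, this gives $k_i\ge\delta$ and $I\ge\epsilon\delta^2/2$. Hence $f_2>0$ at a sufficiently large $s=s_1$, uniformly in $\rho\in[\rho_0,\rho_1]$.

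The Poincaré–Miranda theorem [16] states that two continuous functions on a rectangle have a common zero if the first has opposite weak signs on one pair of opposite sides and the second has opposite weak signs on the other pair. Applying it to $[\rho_0,\rho_1]\times[s_0,s_1]$ completes the proof. ∎

### B. Proofs of Lemmas V.1 and V.2

*Proof of Lemma V.1.* Restrict every entry of a plan to the grid $\{0,\delta,2\delta,\dots,K\}$. A plan is then a measurable map from types to a finite-dimensional simplex. The feasible plans form a nonempty, convex, weakly compact subset of $L^2$. By independence and boundedness of $g$, the payoff is bilinear and weakly continuous in each plan. Such a function on a product of compact convex sets has a saddle point [17]. Call its value $V_{\delta,K}$.

Take any unrestricted feasible plan of player $i$, and round each entry up to a multiple of $\delta$. This loses no battlefield, preserves each event $\{X_{i,b}>0\}$, and adds at most $n\delta$ to the left side of each constraint.

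Next, replace the allocation by zero whenever the original total exceeds $K$. Also replace it by zero, independently, with probability $n\delta/R_i$, where $\delta$ is small enough that this is below one. The result is a feasible grid plan, because $(1-n\delta/R_i)(R_i+n\delta)\le R_i$. By Markov's inequality, it loses at most

$$\bar g\,(R_i/K+n\delta/R_i)$$

against any opposing plan. The same construction respects statewise budgets.

Both the upper and lower values of the toll game are therefore within the larger of these two errors of $V_{\delta,K}$. Letting $\delta\to0$ and $K\to\infty$ shows that they coincide. ∎

*Proof of Lemma V.2.* Let $Z\subset\mathbb R^N$ be the set of vectors $(C_l-R)_l$ generated by plans with $U>V$. If $Z$ is empty, any $\eta$ works. Otherwise $Z$ is convex and disjoint from the nonpositive orthant. Separating these two sets gives a probability vector $\eta$ with $\eta\cdot z\ge0$ on $Z$. Thus $U>V$ implies $\sum_l\eta_lC_l\ge R$.

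Equality is impossible. If it held, mixing the plan with the zero plan with a small probability would keep $U>V$ and make the weighted cost strictly less than $R$. ∎

### C. Proof of Proposition V.1

Let player $i$ use its equilibrium pre-allocation, and condition on the opponent's pre-allocation. The real-time allocations $Z_1,\dots,Z_n$ prescribed by Theorem III.1 are then independent, and $\sum_b\mathbb EZ_b\le R_i$. Define

$$N(z)=\#\{b:Z_b>z\},\qquad D=\sup_{z\ge0}\big(N(z)-\mathbb EN(z)\big)_+.$$

Let the player cancel its $\lceil D\rceil$ largest allocations. The remaining total is

$$\int_0^\infty\big(N(z)-\lceil D\rceil\big)_+\,dz\le\int_0^\infty\mathbb EN(z)\,dz\le R_i,$$

so the hard budget is met.

To bound $\mathbb ED$, take an independent copy $(Z_b')$ and independent uniform signs $\xi_b$. Jensen's inequality and symmetry give

$$\mathbb ED\le\mathbb E\sup_z\Big(\sum_b\xi_b\big(\mathbf 1\{Z_b>z\}-\mathbf 1\{Z_b'>z\}\big)\Big)_+\le2\,\mathbb E\max_{0\le l\le n}S_l,$$

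where $S_l$ is a simple random walk. The last step splits the sum in two and orders the battlefields by $Z_b$ in one part and by $Z_b'$ in the other. The reflection principle gives $\mathbb E\max_lS_l\le\mathbb E|S_n|\le\sqrt n$.

The player therefore cancels at most $2\sqrt n+1$ allocations in expectation, and each cancellation loses at most $\bar w$. Every hard-budget strategy of the opponent satisfies (1), so by Lemma III.2 the uncancelled strategy earns at least $\pi_i^*$ against it. The claim follows. ∎
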